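# The Exact Tradeoff Between Rate, Distortion and Dictionary Size in Gaussian-Mixture Compression of Multipath CSI

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gaussian-mixture transform coding (GMTC) compresses channel state information (CSI) with a shared dictionary of $K$ covariance matrices. Its existing theory assumes that the source is itself a $K$-component mixture. A multipath channel has continuously varying angles and delays, so $K$ is a design choice. We determine what the best $K$-state dictionary achieves on a channel with $L$ independent off-grid paths in $N\gg L$ dimensions. For many paths, the optimal rate converges to a single-letter function of the distortion $D$ and of $(\ln K)/L$. The converse covers arbitrary dense covariances and arbitrary state selection, yet the limit is attained with the discrete Fourier transform (DFT) as the only transform. Under uniform scattering, the high-resolution rate is $K^{-1/L}\ln(1/D)$. An explicit dictionary of hyperplanes over a finite field attains this rate asymptotically and beats cell-by-cell quantization of the geometry by a factor approaching $e$. We also find a sharp threshold: GMTC reaches the Shannon limit when $\ln K$ passes the entire optimal feedback length, and it loses a power of $N/L$ below that point. For a fixed number of paths, we obtain the optimal rate up to constants for every $K$ and $N$, and with it the order-optimal segment length under a memory budget.

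## I. Introduction

In a frequency-division duplex massive MIMO system with $N_t$ antennas and $N_c$ subcarriers, the user equipment (UE) must describe a channel vector of dimension $N=N_tN_c$ to the base station (BS). Park, Park, Park and Lee [1] proposed GMTC for this task. The UE selects one of $K$ covariance states, sends its label, and codes the channel in that state's Karhunen–Loève transform (KLT) basis. If the source is exactly a $K$-component Gaussian mixture, this is within $(\ln K)/N$ of the rate–distortion (RD) function.

The physical model in [1], however, is a continuous mixture over angles, delays and path powers, and the finite mixture only approximates it. In the experiments of [1], performance keeps improving up to thousands of states. Memory then forces the channel to be cut into segments of length $M$, and the choice of $K$ and $M$ is left open.

This raises two questions: (i) what is the best performance of $K$ Gaussian states on the multipath channel itself, and (ii) what do the best states look like? We answer both for sparse multipath with independent paths.

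### A. Related Work

Coding with a library of KLTs goes back at least to weighted universal transform coding [2]. For finite Gaussian mixtures, [1] and [3] bound the RD function to within the label entropy. Wang and Gündüz [4] reduce the label cost to a mutual information and obtain the exact RD function when all eigenmodes are active. These results take the finite mixture as given. The cost of feeding back an eigenbasis by random vector quantization is studied in [5].

In channel estimation, Gaussian mixtures become optimal as $K\to\infty$ in fixed dimension [6], and circulant covariances are used to save memory [7]. The usual Toeplitz–circulant equivalence does not show that this restriction is harmless. A state selected from the instantaneous channel need not have a Toeplitz covariance, and there may be exponentially many states.

Our answer connects GMTC to approximate membership filters, whose space bound is due to Carter et al. [8]. Guo and Li [9] recently expressed the memory per key of a general filter as a divergence between the score distributions of keys and non-keys. Our single-letter formula has that form. The hyperplane construction adapts finite-geometry coverings [10] and linear-algebraic filters [11], [12]. The role of the strongest coefficients in coding sparse sources on a fixed basis is known from [13]. To our knowledge, the reduction of arbitrary covariance dictionaries to such filters, and the resulting limits for GMTC, are new.

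### B. Contributions

- **Exact tradeoff:** Theorems 1 and 2 give the limiting rate of the best $K$-state GMTC. State-dependent transforms bring no gain in this limit. A dictionary of size $e^{o(L)}$ brings no gain over a single covariance.
- **Explicit dictionary:** Hashing DFT blocks to a finite vector space attains the optimal high-resolution slope $K^{-1/L}$ asymptotically, without storing any covariance matrix (Proposition 2 and Corollary 1).
- **Threshold for Shannon optimality:** Theorem 3 gives the first-order RD function of the off-grid channel and the exact exponent of the loss of GMTC.
- **Choice of $K$ and $M$:** Theorem 4 and Corollary 2 solve the selection problem of [1] for this model, up to constant factors.

Logarithms are natural. We write $[L]=\{1,\dots,L\}$ and use $|F|$ for Lebesgue measure on the torus $\mathbb T^2=[0,1)^2$.

## II. Multipath CSI Model

### A. Continuous Mixture over Propagation Geometries

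For $\omega\in\mathbb T^2$, let $\mathbf v(\omega)\in\mathbb C^N$ have entries $N^{-1/2}e^{j2\pi n\cdot\omega}$, where $0\le n_1<N_t$ and $0\le n_2<N_c$. With $\omega=(\tfrac12\sin\theta,-\Delta_f\tau)$ modulo one, this is the normalized angle–delay response of [1]. It satisfies
$$\int \mathbf v(\omega)\mathbf v(\omega)^{\mathsf H}\,d\omega=\mathbf I/N. \tag{1}$$
The CSI vector is
$$\mathbf h=\sqrt{N/L}\;\mathbf x,\qquad \mathbf x=\sum_{\ell=1}^L g_\ell\mathbf v_\ell,\qquad \mathbf v_\ell=\mathbf v(\omega_\ell). \tag{2}$$
The paths $\mathcal P=\{(\omega_\ell,\gamma_\ell,g_\ell)\}_{\ell\le L}$ are independent copies of a triple $(\Omega,\gamma,g)$. Here $\mathbb E\gamma=1$, and $g\sim\mathcal{CN}(0,\gamma)$ given $(\Omega,\gamma)$. Thus $\mathbb E\|\mathbf h\|^2=N$.

We assume that, for some $b\ge1$ and all Borel sets $F$,
$$\Pr(\Omega\in F)\le b|F|,\qquad \mathbb E[\gamma\mathbf 1\{\Omega\in F\}]\le b|F|. \tag{3}$$
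This allows any bounded path density and any bounded angle–delay power profile. The path law stays fixed while $N_t,N_c,L,K$ vary, and we put $\rho=L/N$. *Uniform scattering* means that $\Omega$ is uniform and independent of $\gamma>0$.

The share of power carried by the strongest fraction $p$ of the paths is
$$\psi(p)=\sup\{\mathbb E[|g|^2\phi]:0\le\phi\le1,\ \mathbb E\phi\le p\}.$$
This function is concave, continuous and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. For $\gamma\equiv1$ it equals $p\ln(e/p)$ on $[0,1]$. Choosing a path uniformly at random shows that every random set $J\subseteq[L]$ satisfies
$$\frac1L\mathbb E\sum_{\ell\in J}|g_\ell|^2\le\psi(\mathbb E|J|/L). \tag{4}$$

### B. Near-Orthogonality and Leakage

Write $\mathbf x_J=\sum_{\ell\in J}g_\ell\mathbf v_\ell$ and $X=\max_J\|\mathbf x_J\|$. The first lemma uses the majorant method of the large sieve [14].

**Lemma 1 (Energy of subsets of paths).** *Suppose $5b\sqrt\rho\le1$. There is a random variable $Y\ge0$ with $\mathbb EY\le5bL\sqrt\rho$ such that*
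$$\|\mathbf x_J\|^2\le\sum_{\ell\in J}|g_\ell|^2+Y\quad\text{for all }J\subseteq[L]. \tag{5}$$
*In particular, $\mathbb EX^2\le2L$.*

*Proof.* Put $\delta=\sqrt\rho$. For $n\in\{N_t,N_c\}$, let $t=\lceil\delta n\rceil$ and define on $\mathbb Z$
$$\chi_n=t^{-1}\mathbf 1_{\{0,\dots,n+t-2\}}*\mathbf 1_{\{1-t,\dots,0\}}.$$
This nonnegative weight equals one on $\{0,\dots,n-1\}$ and has sum $n+t-1\le(1+\delta)n$. By Cauchy–Schwarz and Parseval, its Fourier series has $L^1$ norm at most $\sqrt{(n+t-1)/t}\le\sqrt{2/\delta}$.

Let $\chi=\chi_{N_t}\otimes\chi_{N_c}$ and $\hat\chi(\omega)=\sum_n\chi(n)e^{j2\pi n\cdot\omega}$. Then
$$\|\mathbf x_J\|^2\le\frac1N\sum_{n\in\mathbb Z^2}\chi(n)\Big|\sum_{\ell\in J}g_\ell e^{j2\pi n\cdot\omega_\ell}\Big|^2.$$
Expanding the square gives (5) with
$$Y=3\delta\sum_\ell|g_\ell|^2+\frac1N\sum_{\ell\ne\ell'}|g_\ell g_{\ell'}\hat\chi(\omega_\ell-\omega_{\ell'})|.$$
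By (3) and Cauchy–Schwarz, $\mathbb E[|g|\mathbf 1\{\Omega\in F\}]\le b|F|$. Hence $\mathbb EY\le3\delta L+2bL\rho/\delta\le5bL\sqrt\rho$. ∎

Let $\mathbf f_k=\mathbf v(k_1/N_t,k_2/N_c)$ be the DFT basis. Let $\mathcal V_k$ be the rectangle of frequencies nearest to grid point $k$, which has area $1/N$.

Fix an integer $s\ge1$. Cut each of the two index ranges into intervals with lengths in $[s,2s)$, leaving a range uncut if it is shorter than $2s$. Products of these intervals are called *blocks*, and each has at most $4s^2$ bins. Write $\beta(k)$ for the block of $k$, and set $\beta(\omega)=\beta(k)$ on $\mathcal V_k$.

**Lemma 2 (Leakage out of a block).** *The leakage $\Lambda(\omega)=\sum_{k\notin\beta(\omega)}|\mathbf f_k^{\mathsf H}\mathbf v(\omega)|^2$ satisfies $\mathbb E[|g|^2\Lambda(\Omega)]=\mathbb E[\gamma\Lambda(\Omega)]\le9b/\sqrt s$.*

*Proof.* The weights $|\mathbf f_k^{\mathsf H}\mathbf v(\omega)|^2$ form a product probability distribution on $(k_1,k_2)$. In either coordinate, an index at circular distance $i\ge1$ from the nearest index has mass at most $1/(4(i-\frac12)^2)$. The mass beyond distance $t$ is therefore at most $1/(2t)$.

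For uniform $\omega$ and a cut coordinate, the nearest index is among the first or last $t$ of its interval with probability at most $2t/s$. Taking $t=\lceil\sqrt s\rceil$ and adding the two coordinates gives $\int\Lambda\le9/\sqrt s$. Now apply (3). ∎

## III. Finite-Dictionary CSI Compression Problem

### A. States and Performance Measure

A *state* is any random variable $C\in[K]$ jointly distributed with the paths. It is *geometric* if it is conditionally independent of the gains given $\{(\omega_\ell,\gamma_\ell)\}$. Let $\pi_c=\Pr(C=c)$, and let $\lambda_{c,i}$ be the eigenvalues of $\mathbf R_c=\mathbb E[\mathbf h\mathbf h^{\mathsf H}\mid C=c]$. The GMTC curve of [1], with water level $\mu$ and one label per vector, is
$$R=\frac{H(C)}N+\frac1N\sum_{c,i}\pi_c\Big[\ln\frac{\lambda_{c,i}}\mu\Big]_+,\qquad D=\frac1N\sum_{c,i}\pi_c\min\{\lambda_{c,i},\mu\}. \tag{6}$$

For $0<D<1$, let $R_K(D)$ be the infimum of this rate over all states, and $R_K^{\rm geo}(D)$ the infimum over geometric states. Let $R^\star(D)$ be the Shannon RD function of $\mathbf h$ per complex dimension. A Gaussian is the hardest source with a given second moment [15], so (6) is achievable and
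$$R^\star(D)\le R_K(D)\le R_K^{\rm geo}(D)\le\ln(1/D). \tag{7}$$

**Remark 1 (Scope):** A UE that sees only $\mathbf h$ can draw $C$ from its conditional law given $\mathbf h$, which leaves (6) unchanged. The definition covers maximum a posteriori labels. It also covers population fixed points of expectation–maximization, with $C$ drawn from the responsibilities. It does not cover entropy coders that exploit non-Gaussian statistics within a state. Those are limited only by $R^\star$.

### B. Variational Form

**Proposition 1.** *$R_K(D)$ is the infimum, over states $C$ and matrices $\mathbf 0\prec\mathbf A_c\preceq\mathbf I$, of*
$$\frac{H(C)-\mathbb E\ln\det\mathbf A_C}N\quad\text{subject to}\quad\frac1L\mathbb E[\mathbf x^{\mathsf H}\mathbf A_C\mathbf x]\le D. \tag{8}$$
*The same holds for $R_K^{\rm geo}(D)$ with geometric states.*

*Proof.* The constrained quantity is $N^{-1}\sum_c\pi_c\operatorname{tr}(\mathbf A_c\mathbf R_c)$. Replace $\mathbf A_c$ by its diagonal in an eigenbasis of $\mathbf R_c$. This preserves the constraint and, by Hadamard's inequality, does not decrease the determinant. The remaining convex program is solved by the diagonal entries $\min\{1,\mu/\lambda_{c,i}\}$, which gives (6). ∎

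Spending $\ln(1/u)$ nats on a coefficient leaves at most a fraction $u$ of its power as error. A feasible point of (8) can therefore be implemented in the eigenbases of the $\mathbf A_c$. If all $\mathbf A_c$ are diagonal in the DFT basis, no other transform is needed.

When the state ignores the phases of the gains, the cross terms have mean zero, and
$$\mathbb E[\mathbf x^{\mathsf H}\mathbf A_C\mathbf x]=\sum_\ell\mathbb E[|g_\ell|^2\,\mathbf v_\ell^{\mathsf H}\mathbf A_C\mathbf v_\ell]. \tag{9}$$
For a geometric state, $|g_\ell|^2$ can be replaced by $\gamma_\ell$. For a general state (9) fails, and this is the main obstacle in the converse.

## IV. Hashed DFT Transform Coding

### A. Offline Dictionary

Choose a prime power $z$ and an integer $m\in[L]$. Assign a vector $\mathbf a_\beta\in\mathbb F_z^{m+1}$ to each block $\beta$. The states are the hyperplanes through the origin of $\mathbb F_z^{m+1}$, and their number is
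$$K_{z,m}=\frac{z^{m+1}-1}{z-1}\le2z^m.$$
A block is *active* in a state if its vector lies in that hyperplane.

### B. Online Encoding and Decoding

1. The UE selects the blocks containing the $m$ strongest paths.
2. The vectors of these blocks lie in a common hyperplane. The UE chooses one such hyperplane, by a rule depending only on those vectors, and sends its label.
3. The UE codes each DFT coefficient in an active block at rate $\ln(1/u)$.
4. The BS sets the other coefficients to zero and applies the inverse DFT.

Let $D_m$ be $1/L$ times the expected sum of the $L-m$ smallest values $|g_\ell|^2$. Thus $D_0=1$ and $D_L=0$.

**Proposition 2 (Hyperplane dictionary).** *For $u\in(0,1]$, some assignment $\{\mathbf a_\beta\}$ achieves*
$$R\le\frac{\ln(2z^m)}N+\Big(\frac1z+\frac{4s^2m}N\Big)\ln\frac1u,\qquad D\le D_m+u+\frac{9b}{\sqrt s}. \tag{10}$$

*Proof.* Let $\mathbf A_c$ be DFT-diagonal, with entry $u$ on active bins and $1$ elsewhere. Then $\mathbf v_\ell^{\mathsf H}\mathbf A_C\mathbf v_\ell$ is at most $u+\Lambda(\omega_\ell)$ for a selected path and at most $1$ for any other. The state ignores the phases, so (9) and Lemma 2 give the distortion bound for every assignment.

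Now draw the $\mathbf a_\beta$ independently and uniformly. Each unselected block is active with probability $1/z$, and the selected blocks contain at most $4s^2m$ bins. The rate bound holds on average, and hence for some assignment. ∎

### C. Interpretation and Complexity

The label is a membership filter. It accepts the selected blocks and a fraction $1/z$ of the others. Once the paths are located, finding the label takes $O(m^3)$ field operations, with no search over states. The dictionary occupies $O(mN)$ field elements, compared with $KN^2$ complex entries for dense KLTs.

## V. Rate-Distortion Bounds

### A. Single-Letter Function

Let $G=|g|^2$ for general states and $G=\gamma$ for geometric states. Define
$$\mathcal R_G(D,\kappa)=\inf\int_{\mathbb T^2}\int_{(0,1]}\ln\frac1u\;Q_\omega(du)\,d\omega. \tag{11}$$
The infimum is over probability kernels $Q_\omega$ and $P_{U|G,\Omega}$ on $(0,1]$ such that
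$$\mathbb E[GU]\le D,\qquad\mathbb E\,\mathrm{KL}(P_{U|G,\Omega}\,\|\,Q_\Omega)\le\kappa.$$
The variable $U$ is the fraction of a path's power that is lost. The kernel $Q_\omega$ describes the same fraction at a fixed frequency $\omega$, whether or not a path is there. The dictionary size pays for the difference between the two laws.

The program is convex, so $\mathcal R_G$ is convex. It is also finite and nonincreasing in both arguments, and hence continuous for $D,\kappa>0$. It is continuous at $\kappa=0$ too. Indeed, by Pinsker's inequality, $U$ can be coupled with a draw from $Q_\Omega$ so that they differ with probability at most $\sqrt{\kappa/2}$. Since $G$ is integrable,
$$\mathcal R_G(D+o(1),0)\le\mathcal R_G(D,\kappa)\le\mathcal R_G(D,0)\quad\text{as }\kappa\to0.$$
At $\kappa=0$, (11) is ordinary reverse waterfilling on the average power profile.

### B. Converse Lower Bound

The next lemma controls cross terms for all states at once by discarding a few paths. Its sequential selection is in the spirit of the Kleitman–Winston method [16].

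**Lemma 3 (Path screening).** *Suppose $5b\sqrt\rho\le1$ and $0<q<1/(2b)$. For each $c$ in a possibly infinite index set, let $\mathbf 0\preceq\mathbf B_c\preceq\mathbf I$ and $F_c\subseteq\mathbb T^2$ depend measurably on $c$, with $|F_c|\le q$. There are sets $J_c\subseteq[L]$, determined by $c$ and the paths, that contain every $\ell$ with $\omega_\ell\in F_c$ and satisfy*
$$\mathbb E\big[(2bq)^{-|J_c|}\big]\le2^L\quad\text{for each fixed }c. \tag{12}$$
*For any random index $C$, put $J=J_C$ and $\mathbf y=\mathbf x-\mathbf x_J$. Then*
$$\mathbb E|J|\le\frac{I(C;\mathcal P)+L\ln2}{\ln(1/(2bq))}, \tag{13}$$
$$\mathbb E\Big|\mathbf y^{\mathsf H}\mathbf B_C\mathbf y-\sum_{\ell\notin J}|g_\ell|^2\mathbf v_\ell^{\mathsf H}\mathbf B_C\mathbf v_\ell\Big|\le3L\sqrt{\rho/q}. \tag{14}$$

*Proof.* Fix $c$, set $\mathbf y_0=\mathbf 0$, and inspect the paths in order. Reject path $\ell$ if
$$\omega_\ell\in F_c\quad\text{or}\quad|\mathbf v_\ell^{\mathsf H}\mathbf B_c\mathbf y_{\ell-1}|^2>\frac{\|\mathbf y_{\ell-1}\|^2}{Nq}.$$
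Put $\mathbf y_\ell=\mathbf y_{\ell-1}$ after a rejection, and $\mathbf y_\ell=\mathbf y_{\ell-1}+g_\ell\mathbf v_\ell$ otherwise. Let $J_c$ be the set of rejected paths.

By (1), $\int|\mathbf v(\omega)^{\mathsf H}\mathbf B_c\mathbf y_{\ell-1}|^2d\omega\le\|\mathbf y_{\ell-1}\|^2/N$. By Markov's inequality, the second condition therefore holds on a set of frequencies of measure at most $q$. That set depends only on earlier paths. By (3), the conditional probability of rejection is at most $2bq$. Each step thus multiplies the expectation in (12) by at most $2$, which proves (12).

The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Take $P$ to be the law of $(C,\mathcal P)$, $Q$ the product of its marginals, and $f=|J_C|\ln(1/(2bq))$. This gives (13).

Finally, accepting path $\ell$ increases the quadratic form by
$$|g_\ell|^2\mathbf v_\ell^{\mathsf H}\mathbf B_c\mathbf v_\ell+2\operatorname{Re}(\bar g_\ell\mathbf v_\ell^{\mathsf H}\mathbf B_c\mathbf y_{\ell-1}).$$
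For every $c$ simultaneously, the second terms total at most $2X\sum_\ell|g_\ell|/\sqrt{Nq}$ in absolute value. Since $\mathbb EX^2\le2L$ and $\mathbb E(\sum_\ell|g_\ell|)^2\le L^2$, Cauchy–Schwarz gives (14). ∎

**Theorem 1 (Converse for arbitrary dictionaries).** *Let $\kappa=(\ln K)/L$. Then*
$$R_K^{\rm geo}(D)\ge\mathcal R_\gamma(D,\kappa),\qquad R_K(D)\ge\mathcal R_{|g|^2}(D+\Delta,\kappa). \tag{15}$$
*The first bound holds for all $N_t,N_c,L,K$. The second holds when $5b\sqrt\rho\le1$, with*
$$\Delta=\xi+3\rho^{1/4}+2\sqrt{2(\xi+5b\sqrt\rho)},\qquad\xi=\psi\Big(\frac{\kappa+\ln2}{\ln(1/(2b\sqrt\rho))}\Big).$$
*In particular, $\Delta\to0$ as $\rho\to0$ with $\kappa$ bounded. Both bounds hold even if the label is free.*

*Proof.* Take a feasible point of (8). Put $u_c(\omega)=\mathbf v(\omega)^{\mathsf H}\mathbf A_c\mathbf v(\omega)$, and let $Q_\omega$ be the law of $u_C(\omega)$. Jensen's inequality and (1) give
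$$\int\ln\frac1{u_c(\omega)}\,d\omega\le\int\mathbf v(\omega)^{\mathsf H}(-\ln\mathbf A_c)\mathbf v(\omega)\,d\omega=-\frac1N\ln\det\mathbf A_c.$$
So the objective in (11) is at most the coefficient rate.

Let $T$ be an independent uniform index in $[L]$, and set $(G,\Omega,U)=(G_T,\omega_T,u_C(\omega_T))$. By data processing and independence of the paths,
$$\mathbb E\,\mathrm{KL}(P_{U|G,\Omega}\|Q_\Omega)\le I(G_T,\omega_T;C)\le\frac1L\sum_\ell I(G_\ell,\omega_\ell;C)\le\frac{H(C)}L\le\kappa.$$
For a geometric state, (9) gives $\mathbb E[GU]\le D$, which proves the first bound.

For a general state, apply Lemma 3 with $\mathbf B_c=\mathbf A_c$, $F_c=\emptyset$ and $q=\sqrt\rho$. By (13), (4) and (5),
$$\mathbb E\sum_{\ell\in J}|g_\ell|^2\le L\xi,\qquad\mathbb E\|\mathbf x_J\|^2\le L(\xi+5b\sqrt\rho).$$
Moreover, $\mathbf x^{\mathsf H}\mathbf A_C\mathbf x\ge\mathbf y^{\mathsf H}\mathbf A_C\mathbf y-2X\|\mathbf x_J\|$. Taking expectations and using (14) and Cauchy–Schwarz yields $D\ge\mathbb E[GU]-\Delta$. ∎

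### C. Achievability with a Single Transform

**Theorem 2 (Exact tradeoff).** *Let $N_t,N_c,L\to\infty$ with $L/N\to0$ and $(\ln K)/L\to\kappa\in[0,\infty)$. For every $D\in(0,1)$,*
$$R_K(D)\to\mathcal R_{|g|^2}(D,\kappa),\qquad R_K^{\rm geo}(D)\to\mathcal R_\gamma(D,\kappa).$$
*Both limits are attained by dictionaries in which every state uses the DFT.*

*Proof.* Theorem 1 and continuity give the lower bounds. For the upper bounds, first let $\kappa>0$. Fix $D'<D$, $0\le\kappa'<\kappa''<\kappa$, and $0<\varepsilon<(D-D')/3$. Take kernels feasible for $(D',\kappa')$ with finite objective $r$.

*1) Discretization.* Let $u^0(\omega,\cdot)$ be the quantile function of $Q_\omega$. Let $W\in(0,1)$ have conditional density
$$\varphi(w\mid G,\Omega)=\frac{dP_{U|G,\Omega}}{dQ_\Omega}\big(u^0(\Omega,w)\big).$$
Then $u^0(\Omega,W)$ has the conditional law of $U$, and $\mathbb E\ln\varphi(W\mid G,\Omega)\le\kappa'$. The function $u=\max\{u^0,\varepsilon\}$ satisfies
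$$\mathbb E[Gu(\Omega,W)]\le D'+\varepsilon,\qquad\iint\ln(1/u)\,d\omega\,dw\le r.$$
Define
$$u_k(w)=N\int_{\mathcal V_k}u(\omega,w)\,d\omega,\qquad\tilde u(\omega,w)=\sum_k|\mathbf f_k^{\mathsf H}\mathbf v(\omega)|^2u_k(w).$$
By (1), the linear map $u\mapsto\tilde u$ is a contraction of $L^1(\mathbb T^2\times[0,1])$. On continuous functions it converges uniformly to the identity, by the tail bound in the proof of Lemma 2. Hence $\tilde u\to u$ in $L^1$. Since $(\Omega,W)$ has a density and $u,\tilde u\le1$, it follows that $\mathbb E[G\,|\tilde u-u|(\Omega,W)]\to0$.

*2) Dictionary and rate.* Let $s\to\infty$ with $s^2\rho\to0$. Draw independent uniform variables $W_{c,\beta}$, one for each state and block, and set
$$\mathbf A_c=\sum_ku_k(W_{c,\beta(k)})\,\mathbf f_k\mathbf f_k^{\mathsf H}.$$
The rate $-N^{-1}\ln\det\mathbf A_c$ is a sum of independent block terms, and its mean is at most $r$ by Jensen's inequality. By Hoeffding's inequality, it exceeds $r+\varepsilon$ with probability at most $\exp(-\varepsilon^2N/(2s^2\ln^2\varepsilon))$. Since $\ln K=o(N/s^2)$, all states have rate at most $r+\varepsilon$ with probability tending to one. The label rate tends to zero.

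*3) State selection.* Let $\mathcal I$ be the set of paths that are alone in their blocks. Choose $C$ to minimize
$$Z_c=\frac1L\sum_{\ell\in\mathcal I}G_\ell\,\tilde u(\omega_\ell,W_{c,\beta(\omega_\ell)}).$$
We use the standard change-of-measure argument for random codebooks. Given $\{(G_\ell,\omega_\ell)\}$, let $\mathcal T\subseteq(0,1)^L$ consist of the vectors $w$ with
$$\frac1L\sum_{\ell=1}^LG_\ell\tilde u(\omega_\ell,w_\ell)\le D'+2\varepsilon,\qquad\prod_{\ell=1}^L\varphi(w_\ell\mid G_\ell,\omega_\ell)\le e^{L\kappa''}.$$
By step 1 and the law of large numbers, with probability tending to one the product density gives $\mathcal T$ mass at least $1/2$. Its volume is then at least $\frac12e^{-L\kappa''}$.

The paths in $\mathcal I$ occupy distinct blocks, so this volume is a lower bound on the conditional probability that $Z_c\le D'+2\varepsilon$. The $Z_c$ are conditionally independent. Therefore
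$$\Pr(Z_C>D'+2\varepsilon)\le\exp\big(-\tfrac12Ke^{-L\kappa''}\big)+o(1)\to0.$$
The averages $L^{-1}\sum_\ell G_\ell$ dominate $Z_C$ and are uniformly integrable, so $\mathbb EZ_C\le D'+2\varepsilon+o(1)$.

*4) Distortion.* The state depends on the channel only through $\{(G_\ell,\omega_\ell)\}$, so (9) applies. We have
$$\mathbf v_\ell^{\mathsf H}\mathbf A_C\mathbf v_\ell\le\tilde u(\omega_\ell,W_{C,\beta(\omega_\ell)})+\Lambda(\omega_\ell).$$
Given its own parameters, a path lies outside $\mathcal I$ with probability at most $4bs^2\rho$. Averaged over dictionaries, the distortion is thus at most
$$\mathbb EZ_C+4bs^2\rho+9b/\sqrt s\le D'+2\varepsilon+o(1).$$
Conditioning on the event of step 2 multiplies this bound by $1+o(1)$. Some deterministic dictionary therefore has distortion below $D$ and rate at most $r+\varepsilon+o(1)$. Optimize the kernels, and let $\varepsilon\to0$, $D'\uparrow D$ and $\kappa'\uparrow\kappa$.

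If $\kappa=0$, take $\kappa'=0$ and use a single state. Then $W$ is uniform and independent of $(G,\Omega)$, so $\mathbb EZ_1\le D'+\varepsilon+o(1)$ directly. The other steps are unchanged. ∎

The case $\kappa=0$ includes $K=1$. A dictionary must therefore be exponentially large in the number of paths to improve on a single covariance in the limit.

### D. Uniform Scattering

Let $\mathrm{kl}$ denote binary relative entropy.

**Corollary 1 (Explicit forms).** *Assume uniform scattering.*

*(a) If $\gamma\equiv1$, $\kappa>0$ and $0<D<1$, then*
$$\mathcal R_\gamma(D,\kappa)=\min\Big\{\alpha\ln\frac{\sigma}{\sigma-1+D}:\ 1-D<\sigma\le1,\ 0<\alpha\le1,\ \mathrm{kl}(\sigma\|\alpha)\le\kappa\Big\}. \tag{16}$$

*(b) For either choice of $G$,*
$$\lim_{D\to0}\frac{\mathcal R_G(D,\kappa)}{\ln(1/D)}=e^{-\kappa}. \tag{17}$$

*(c) Fix $L$ and $K=K_{z,L}$. Let $N\to\infty$ and then $D\to0$. Every limit point of $R_K(D)/\ln(1/D)$ lies between*
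$$K^{-1/L}\qquad\text{and}\qquad\frac1z\le(1-1/z)^{-1/L}K^{-1/L}. \tag{18}$$

*Proof.* Let $P$ be the law of $U$ and $Q=\int Q_\omega\,d\omega$. By convexity, $\mathrm{KL}(P\|Q)\le\kappa$.

(a) The problem reduces to minimizing $\mathbb E_Q\ln(1/U)$ subject to $\mathbb E_PU\le D$ and $\mathrm{KL}(P\|Q)\le\kappa$. A minimizer exists by weak compactness on $[0,1]$ and lower semicontinuity. It has no mass at $0$, because the objective is finite. The pair $P=Q=\delta_{D/2}$ is strictly feasible. Hence, for some $\nu,\eta\ge0$, the minimizer also minimizes
$$\mathbb E_Q\ln(1/U)+\nu\,\mathbb E_PU+\eta\,\mathrm{KL}(P\|Q).$$

If $\eta=0$, this expression has infimum zero, as seen from $P=\delta_t$ and $Q=t\delta_t+(1-t)\delta_1$ with $t\to0$. That would force $P=Q=\delta_1$, contradicting $D<1$. So $\eta>0$.

Minimizing over $P$ shows that $Q$ minimizes $\mathbb E_Q\ln(1/U)-\eta\ln Z$, where $Z=\mathbb E_Qe^{-\nu U/\eta}$. Perturbing $Q$ toward point masses shows that it is concentrated on the minimizers of
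$$u\mapsto\ln(1/u)-(\eta/Z)e^{-\nu u/\eta}.$$
The derivative has the sign of $(\nu/Z)ue^{-\nu u/\eta}-1$, which changes from negative to positive at most once. Thus $Q$, and with it $P$, is supported on $\{u,1\}$ for a single $u<1$. Put $\alpha=Q(\{u\})$ and $\sigma=P(\{u\})$. The largest admissible $u$ is $(\sigma-1+D)/\sigma$, which gives (16).

(b) For the upper bound, take $U\equiv D$ and $Q_\omega=e^{-\kappa}\delta_D+(1-e^{-\kappa})\delta_1$.

For the lower bound, put $t=D\ln(1/D)$. Then $\mathbb E[G\mathbf 1\{U>t\}]\le1/\ln(1/D)$. Since $G>0$ almost surely, $P(U\le t)\to1$ uniformly over feasible kernels. Data processing gives $Q(U\le t)\ge e^{-\kappa}-o(1)$. The objective is therefore at least $(e^{-\kappa}-o(1))\ln(1/t)$.

(c) The lower bound follows from Theorem 1 and (b). For the upper bound, use (10) with $m=L$, $s\to\infty$, $s^2/N\to0$ and $u\uparrow D$. The last inequality holds because $K\le z^L/(1-1/z)$. ∎

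In (16), the optimal coder treats a fraction $\alpha$ of the DFT bins equally and ignores the rest. The chosen bins contain a fraction $\sigma$ of the paths.

**Remark 2 (Hashing versus geometry quantization):** A natural alternative divides $\mathbb T^2$ into $n$ equal cells and lets the state record the occupied ones. For fixed $L$ and large $n$, it uses $K\sim n^L/L!$ states and codes a fraction
$$L/n\sim L(L!)^{-1/L}K^{-1/L}$$
of the bins. By (18), its high-resolution rate exceeds the optimum by the factor $L(L!)^{-1/L}$. This is $\sqrt2$ for two paths and tends to $e$. The hyperplane states do better by letting one set of active bins serve many unrelated geometries.

### E. Gap Analysis

To compare $R_K$ with $R^\star$, we need a converse for much larger dictionaries. The next lemma shows that an operator of small trace captures little energy beyond that of the rejected paths.

**Lemma 4 (Captured energy).** *Let $C$ be any random index and $\mathbf 0\preceq\mathbf B_c\preceq\mathbf I$. Suppose*
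$$\mathbb E[\mathbf x^{\mathsf H}\mathbf B_C\mathbf x]\ge L(1-D),\qquad\mathbb E\operatorname{tr}\mathbf B_C\le Nr.$$
*Let $0<\varepsilon\le1/(5b)$, and suppose $q=\max\{r,\rho\}/\varepsilon^2<1/(2b)$. The sets $F_c$ in Lemma 3 can be chosen so that*
$$\frac1L\mathbb E\sum_{\ell\in J}|g_\ell|^2\ge1-D-\zeta(\varepsilon), \tag{19}$$
*where $\zeta(\varepsilon)=2\sqrt{5b\varepsilon}+2\sqrt{4\varepsilon+\psi(\varepsilon)}$ tends to zero with $\varepsilon$.*

*Proof.* Note that $\sqrt\rho\le\sqrt{\rho/q}\le\varepsilon$, so Lemmas 1 and 3 apply. Call $c$ good if $\operatorname{tr}\mathbf B_c\le N\varepsilon q$. By Markov's inequality, $C$ is good with probability at least $1-\varepsilon$.

For good $c$, put $F_c=\{\omega:\mathbf v(\omega)^{\mathsf H}\mathbf B_c\mathbf v(\omega)>\varepsilon\}$. By (1), $|F_c|\le q$. For other $c$, put $F_c=\emptyset$.

The expected diagonal sum in (14) receives at most $L\varepsilon$ from good indices and, by (4), at most $L\psi(\varepsilon)$ from the others. Hence $\mathbb E[\mathbf y^{\mathsf H}\mathbf B_C\mathbf y]\le L(4\varepsilon+\psi(\varepsilon))$.

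Let $a\le1$ be the left side of (19). Minkowski's inequality applied to $\mathbf B_C^{1/2}(\mathbf x_J+\mathbf y)$, together with (5), gives
$$\sqrt{1-D}\le\sqrt{a+5b\varepsilon}+\sqrt{4\varepsilon+\psi(\varepsilon)}\le\sqrt a+\zeta(\varepsilon)/2.$$
This implies (19). ∎

Lemma 4 applies to any feasible point of (8), with $\mathbf B_c=\mathbf I-\mathbf A_c$ and $r$ any upper bound on its rate. The reason is that $\operatorname{tr}(\mathbf I-\mathbf A_c)\le-\ln\det\mathbf A_c$.

**Theorem 3 (Threshold for Shannon optimality).** *Fix $D\in(0,1)$, and let $p_D$ be the unique solution of $\psi(p_D)=1-D$. As $L\to\infty$ and $L/N\to0$,*
$$NR^\star(D)=(p_D+o(1))\,L\ln(N/L). \tag{20}$$
*If also $\ln K/(NR^\star(D))\to\vartheta$, then*
$$\frac{R_K(D)}{R^\star(D)}=\begin{cases}(N/L)^{1-\vartheta+o(1)},&0\le\vartheta<1,\\[2pt]1+o(1),&\vartheta>1.\end{cases} \tag{21}$$

*Proof.* Consider any sequence satisfying the two displayed hypotheses of Lemma 4, with $\rho\le r\to0$. By (19) and (4), $\psi(\mathbb E|J|/L)\ge1-D-\zeta(\varepsilon)$. Substitute the resulting bound on $\mathbb E|J|$ in (13), pass to the limit, and then let $\varepsilon\to0$. This gives
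$$I(C;\mathcal P)\ge(p_D-o(1))\,L\ln(1/r). \tag{22}$$

For a test channel from $\mathbf h$ to $\hat{\mathbf h}$ with distortion at most $D$, take $C=\hat{\mathbf h}$. Let $\mathbf B_C$ project onto the span of $\hat{\mathbf h}$. Then $\|\mathbf h-\hat{\mathbf h}\|^2\ge\mathbf h^{\mathsf H}(\mathbf I-\mathbf B_C)\mathbf h$ and $\operatorname{tr}\mathbf B_C\le1$, so (22) applies with $r=\rho$. Since $I(C;\mathcal P)=I(\mathbf h;\hat{\mathbf h})$, the lower bound in (20) follows.

For achievability, fix $p\in(p_D,1)$ and put $m=\lceil pL\rceil$. By the law of large numbers, $D_m\to1-\psi(p)<D$. We can therefore fix $u$ and $s$ so that the distortion in (10) is eventually at most $D$. For $t\in(0,1]$, let $z$ be a power of two within a factor two of $\rho^{-t}$. Then
$$\ln K_{z,m}\le(pt+o(1))L\ln(1/\rho),\qquad R\le(pt+o(1))\rho\ln(1/\rho)+O(\rho^t).$$
Taking $t=1$ and $p\downarrow p_D$ completes (20) and proves the case $\vartheta>1$. For $0<\vartheta<1$, any $t<\vartheta p_D/p$ is allowed, so $R_K(D)\le\rho^{\vartheta-o(1)}$. For $\vartheta=0$, the same bound follows from (7).

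Finally, suppose $R_K(D)<\rho^{\vartheta'}$ along a subsequence, where $\vartheta<\vartheta'<1$. Then (22) with $r=\rho^{\vartheta'}$ gives $\ln K\ge(\vartheta'-o(1))NR^\star(D)$, a contradiction. Hence $R_K(D)=\rho^{\vartheta+o(1)}$, while $R^\star(D)=\rho^{1+o(1)}$. ∎

The label cost is negligible when the source is a fixed finite mixture [1]. On the multipath channel, GMTC comes within a constant factor of the Shannon limit only if its dictionary is, in exponent, as large as an optimal vector-quantizer codebook. The hashed dictionary reaches that size without being stored explicitly.

## VI. Effect of $K$ and $M$

We now fix $L$ and a distortion with $D_m<D<D_{m-1}$. Thus $m$ is the number of strongest paths that must be kept. The constants implied by $\asymp$ and $\gtrsim$ depend only on $L$, $D$ and the path law.

**Theorem 4 (Fixed number of paths).** *Uniformly in $K,N_t,N_c\ge1$,*
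$$R_K(D)\asymp K^{-1/m}+\frac{\ln(2N)}N. \tag{23}$$

*Proof.* For the upper bound, fix $u$ and $s$ with $D_m+u+9b/\sqrt s\le D$. In (10), take the largest power of two $z\ge2$ with $2z^m\le K$ and $z\le N$. If there is none, then $K$ or $N$ is bounded, and (7) suffices.

For the lower bound, we may assume that $N$ is large, since $R^\star(D)>0$ for each of the finitely many smaller arrays. Let $R$ be the rate of a feasible point of (8). Fix $\varepsilon\le1/(5b)$ with $\zeta(\varepsilon)\le(D_{m-1}-D)/2$, and put $q=\max\{R,\rho\}/\varepsilon^2$. If $q\ge1/(2b)$, then $R$ is at least a constant and we are done. Otherwise apply Lemma 4 with $r=R$.

When $|J|<m$, the rejected paths carry at most the power of the $m-1$ strongest. Hence (19) and (4) give
$$1-D-\zeta(\varepsilon)\le1-D_{m-1}+\psi(\Pr(|J|\ge m)).$$
So $\Pr(|J|\ge m)\ge c_0$ for a constant $c_0>0$. By (13),
$$NR\ge H(C)\ge c_0\ln(1/(2bq))-L\ln2.$$
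If $R\le N^{-1/2}$, this yields $R\gtrsim\ln(2N)/N$. The same bound is immediate if $R>N^{-1/2}$. In particular, $R\gtrsim\rho$, and hence $R\gtrsim q$.

Markov's inequality in (12) and a union bound over the states give $c_0\le K2^L(2bq)^m$. Therefore $R\gtrsim K^{-1/m}$. ∎

Suppose now that the CSI array is cut into congruent rectangular segments of $M$ complex entries, each coded separately with a shared dense dictionary. This is the complex-valued version of the segmentation in [1]. The dictionary takes memory of order $KM^2$.

**Corollary 2 (Optimal segmentation).** *Under the budget $KM^2\le S$, with $S$ large, the best rate has order*
$$\big(\ln^2S/S\big)^{1/(m+2)}.$$
*It is attained by*
$$M\asymp(S\ln^mS)^{1/(m+2)},\qquad K\asymp(S/\ln^2S)^{m/(m+2)},$$
*provided the array admits segments of this size. The lower bound holds for every array.*

*Proof.* Shifting a segment only rotates the phases of the gains. Each segment therefore has the law (2) with $M$ in place of $N$, and (23) applies to it.

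Put $M_0=(S\ln^mS)^{1/(m+2)}$. If $M\ge M_0$, then $K^{-1/m}\ge(M_0^2/S)^{1/m}$. If $M\le M_0$, then $\ln(2M)/M\gtrsim\ln(2M_0)/M_0$. Both bounds have the stated order, and the stated choice attains it. ∎

Up to logarithms, halving the rate with a dense dictionary thus requires $2^{m+2}$ times as much memory.

## VII. Conclusion

We determined the performance of the best finite Gaussian-mixture dictionary on a sparse off-grid multipath channel. For many paths it is governed by $(\ln K)/L$, the logarithm of the dictionary size per path. The optimal states can all share the DFT and act as approximate membership filters for the paths. Shannon optimality sets in at $\ln K=NR^\star(D)$, a size that a finite-field construction reaches with small storage.

The analysis assumes independent paths and perfect CSI at the UE, and the exact limits require $L=o(N)$. The tradeoff remains open for dependent, clustered paths and for $L$ proportional to $N$. The finer behavior at the threshold $\vartheta=1$ is also open.

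## References

[1] B. Park, Y. Park, C. Park, and N. Lee, "Fundamental limits of CSI compression in FDD massive MIMO," arXiv:2603.14325, 2026.

[2] M. Effros and P. A. Chou, "Weighted universal transform coding: Universal image compression with the Karhunen–Loève transform," in *Proc. IEEE ICIP*, 1995.

[3] B. Park, C. Park, Y. Park, and N. Lee, "PrismQuant: Rate-distortion-optimal vector quantization for Gaussian-mixture sources," arXiv:2605.15507, 2026.

[4] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

[5] Y. Park, B. Park, and N. Lee, "CSI feedback under basis mismatch: Rate-splitting transform coding for FDD massive MIMO," arXiv:2604.20380, 2026.

[6] M. Koller, B. Fesl, N. Turan, and W. Utschick, "An asymptotically MSE-optimal estimator based on Gaussian mixture models," arXiv:2112.12499, 2021.

[7] B. Fesl, M. Joham, S. Hu, M. Koller, N. Turan, and W. Utschick, "Channel estimation based on Gaussian mixture models with structured covariances," arXiv:2205.03634, 2022.

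[8] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, "Exact and approximate membership testers," in *Proc. ACM STOC*, 1978.

[9] A. Guo and J. Li, "Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing," arXiv:2602.00906, 2026.

[10] D. M. Gordon, G. Kuperberg, and O. Patashnik, "New constructions for covering designs," *J. Combin. Des.*, vol. 3, 1995.

[11] M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," in *Proc. ICALP*, 2008.

[12] E. Porat, "An optimal Bloom filter replacement based on matrix solving," in *Proc. CSR*, 2009.

[13] C. Weidmann and M. Vetterli, "Rate distortion behavior of sparse sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, 1978.

[15] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

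[16] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.
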